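# An Elementary Analysis of an Interior-Point Method for a Class of Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the complexity theorem of Halldórsson and Tütüncü for their saddle-point algorithm in robust convex quadratic programming. As in their work, the feasible sets are bounded and strictly feasible, and the algorithm starts near the central path, with barrier weight $t_0$. With $n$ decision variables, $m$ linear constraints, $r=n^2+4n+m$, and relative weight increases of order $1/\sqrt r$, it reaches duality gap $\epsilon$ in $O(\sqrt r\log(r/(t_0\epsilon)))$ full Newton steps. The proof covers all the parameters allowed in the original algorithm. It uses two exact identities and the Cauchy–Schwarz inequality, and no result on self-concordance.

**Key Words.** Interior-point methods, saddle-point problems, robust optimization, Newton method, logarithmic barriers.

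## 1. Introduction

We revisit the algorithm proposed by Halldórsson and Tütüncü in Ref. 1 for the problem

$$\min_{x\in\mathcal X}\ \max_{(c,Q)\in\mathcal Y}\ c^Tx+(1/2)x^TQx. \tag{1}$$

Here, $\mathcal X$ is a polytope, and $\mathcal Y$ confines the entries of $c$ and $Q$ to intervals while requiring $Q$ to be positive semidefinite. Each iteration increases a barrier weight and takes one full Newton step. The main result of Ref. 1, Theorem 3.3, is a polynomial bound on the number of iterations needed to reach a prescribed duality gap.

The proof in Ref. 1 rests on the self-concordance theory of Nesterov and Nemirovski (Ref. 2) and on Nemirovski's extension of it to convex–concave functions (Ref. 3). Third-derivative estimates show that 1.69 times the saddle-barrier function belongs to Nemirovski's class. Feasibility and quadratic convergence of the Newton step are then quoted from Ref. 3. The duality gap is bounded by comparing the iterate with the exact solutions of two auxiliary barrier problems, using further estimates from the general theory.

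We replace these arguments with two direct calculations. The first expresses the gap against an arbitrary feasible point through the residual at the current point; see (12). The second gives the residual after a Newton step as a sum of three explicit terms; see (16). No third derivatives, dual problems, or exact central points are needed.

Several ingredients come from earlier work. Computing the effect of a full Newton step algebraically is the approach of Roos and Vial for linear programming (Ref. 4), which He, de Klerk, Roos, and Terlaky extended to semidefinite programming (Ref. 5). Our treatment of the barrier term follows their idea. The local norm, and the bound on the length of a saddle Newton step in that norm, are from Ref. 3. Inequality (7) is the bilinear version of inequality (51) of Ref. 1, and the estimate for the weight update is the standard one, also used there. What we add is the direct estimate of the cubic coupling $x^TQx$ together with the barrier term, and the direct bound on the gap.

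We know of no other proof of the theorem of Ref. 1. Among later related works, Tran-Dinh, Sun, and Lu (Ref. 6) treat monotone inclusions, but their step leaves the monotone operator unlinearized and so defines a different algorithm. Dai, Diao, Liu, and Zhang (Ref. 7) analyze a saddle formulation of symmetric cone programming, again using the Newton estimates of Ref. 3. Cipolla, Stein, and Zemkoho (Ref. 8) study quadratic minmax problems over polyhedra, which have no cubic term.

Section 2 fixes the notation and bounds the duality gap. Section 3 states the algorithm and proves the theorem. Section 4 contains closing comments.

## 2. Problem Formulation

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm $\|\cdot\|_F$. For $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, put

$$\mathcal X=\{x\in\mathbb R^n: Ax\ge b\},$$

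$$\mathcal Y=\{(c,Q)\in\mathbb R^n\times\mathcal S^n:\ c^L\le c\le c^U,\ Q^L\le Q\le Q^U,\ Q\succeq0\},$$

where $\le$ is componentwise. We write $y=(c,Q)$, $z=(x,y)$, and $\mathcal Z=\mathcal X\times\mathcal Y$, and we denote the objective in (1) by $\phi(x,y)$. The duality gap at $z\in\mathcal Z$ is

$$\nu(z)=\max_{(\tilde x,\tilde y)\in\mathcal Z}\,[\phi(x,\tilde y)-\phi(\tilde x,y)]. \tag{2}$$

We collect all the constraints in one block-diagonal matrix $S(z)$. It has the $1\times1$ blocks

$$[Ax-b]_i,\qquad c_j-c_j^L,\quad c_j^U-c_j,\qquad Q_{ij}-Q^L_{ij},\quad Q^U_{ij}-Q_{ij}\quad(i\le j),$$

followed by the block $Q$. Thus, $S$ is affine in $z$, its order is

$$r=n^2+4n+m,$$

and $\mathcal Z=\{z:S(z)\succeq0\}$. As in Ref. 1, we assume throughout that $\mathcal X$ is bounded and that $\mathcal Z^0=\{z:S(z)\succ0\}$ is nonempty.

### 2.1. Barrier Functions

On $\mathcal Z^0$, let

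$$B(z)=-\log\det S(z)=F(x)+G(y),$$

where $F$ comes from the first $m$ blocks and $G$ from the others. These are the barriers of Ref. 1. The saddle-barrier function with weight $t>0$ is

$$\phi_t(z)=t\phi(x,y)+F(x)-G(y). \tag{3}$$

A direction is written $h=(u,v,V)$, with components corresponding to $(x,c,Q)$. For $z\in\mathcal Z^0$, define

$$D_z(h)=S(z)^{-1/2}\,[S(z+h)-S(z)]\,S(z)^{-1/2}. \tag{4}$$

The map $D_z$ is linear, and it is injective because $\mathcal Z$ contains no line. By definition,

$$S(z+h)=S(z)^{1/2}\,[I+D_z(h)]\,S(z)^{1/2}. \tag{5}$$

Hence, $B(z+h)=B(z)-\log\det(I+D_z(h))$, and differentiation gives

$$\langle\nabla B(z),h\rangle=-\operatorname{tr}D_z(h),\qquad \langle\nabla^2B(z)h,h'\rangle=\operatorname{tr}[D_z(h)D_z(h')]. \tag{6}$$

The last block of $D_z(h)$ is $Q^{-1/2}VQ^{-1/2}$, and its spectral norm is at most $\|D_z(h)\|_F$. With $\|w\|_Q=\sqrt{w^TQw}$, this says that

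$$|w_1^TVw_2|\le\|D_z(h)\|_F\,\|w_1\|_Q\,\|w_2\|_Q,\qquad w_1,w_2\in\mathbb R^n. \tag{7}$$

### 2.2. Proximity Measures

Define the residual

$$R_t(z)=(\nabla_x\phi_t,-\nabla_y\phi_t)=tM(z)+\nabla B(z),\qquad M(z)=\big(c+Qx,\ -x,\ -(1/2)xx^T\big), \tag{8}$$

and the local norm

$$\|h\|_{t,z}^2=t\|u\|_Q^2+\|D_z(h)\|_F^2. \tag{9}$$

By (6), this is the quadratic form of the positive-definite operator $H=\operatorname{diag}(\nabla^2_{xx}\phi_t,-\nabla^2_{yy}\phi_t)$. Proximity to the central path is measured in Ref. 1 by the Newton decrement $\langle R_t(z),H^{-1}R_t(z)\rangle^{1/2}$, written there as $\eta(\phi_t,x,y)$. We denote it by $\eta_t(z)$ and use it as a dual norm:

$$\eta_t(z)=\max\{\langle R_t(z),h\rangle:\ \|h\|_{t,z}\le1\}. \tag{10}$$

A small decrement certifies a small gap.

**Lemma 2.1.** If $z\in\mathcal Z^0$, $t>0$, and $\eta_t(z)\le\beta\le1$, then

$$t\,\nu(z)\le r+\beta\sqrt r+\beta^2/2. \tag{11}$$

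**Proof.** Let $(\tilde x,\tilde y)=z+h$ be any point of $\mathcal Z$, and put

$$D=D_z(h),\qquad p=\sqrt t\,\|u\|_Q,\qquad \sigma=\operatorname{tr}(I+D).$$

Expanding $\phi$, we get

$$\phi(x,\tilde y)-\phi(\tilde x,y)=v^Tx+(1/2)x^TVx-(c+Qx)^Tu-(1/2)u^TQu.$$

The first three terms on the right sum to $-\langle M(z),h\rangle$. Since $\langle\nabla B(z),h\rangle=r-\sigma$ by (6), it follows from (8) that

$$t[\phi(x,\tilde y)-\phi(\tilde x,y)]=r-\sigma-p^2/2-\langle R_t(z),h\rangle. \tag{12}$$

By (5), $I+D\succeq0$. Therefore, $\|I+D\|_F\le\sigma$, and

$$\|h\|_{t,z}\le p+\|D\|_F\le p+\sigma+\sqrt r.$$

By (10), the right-hand side of (12) is then at most

$$r+\beta\sqrt r-(1-\beta)\sigma+(\beta p-p^2/2)\le r+\beta\sqrt r+\beta^2/2.\qquad\square$$

## 3. Algorithm and Its Analysis

### 3.1. Interior-Point Algorithm

The algorithm has a tolerance $\epsilon>0$ and parameters $\alpha,\beta>0$. We require that

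$$\delta:=(1+\alpha)\beta+\alpha\sqrt r<1,\qquad \delta^2/(1-\delta)\le\beta. \tag{13}$$

The requirement in Ref. 1 is that $\gamma=1.3\delta$ satisfy

$$\gamma<1,\qquad \gamma^2(1+\gamma)/(1-\gamma)\le1.3\beta. \tag{14}$$

This implies (13), since it gives $\delta<\gamma<1$ and

$$\beta\ge1.3\,\delta^2(1+\gamma)/(1-\gamma)\ge\delta^2/(1-\delta).$$

So every choice allowed in Ref. 1 is allowed here, including the suggested one, $\beta=0.1$ and $\alpha=0.1/\sqrt r$.

- **Step 1. Initialization.** Take $t_0>0$ and $z_0\in\mathcal Z^0$ with $\eta_{t_0}(z_0)\le\beta$. Let $k=0$.
- **Step 2. Termination test.** If $t_k\ge T:=(r+6\beta\sqrt r)/\epsilon$, return $z_k$.
- **Step 3. Update.** Compute
$$t_{k+1}=(1+\alpha)t_k,\qquad z_{k+1}=z_k-[\nabla^2\phi_{t_{k+1}}(z_k)]^{-1}\nabla\phi_{t_{k+1}}(z_k).$$
Increase $k$ by one and repeat from Step 2.

The threshold $T$ is that of Ref. 1. The termination inequality is printed there in the opposite direction, an evident misprint since $t_k$ increases.

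### 3.2. Polynomiality of the Algorithm

We first analyze one Newton step at a fixed weight.

**Lemma 3.1.** Let $z\in\mathcal Z^0$, $t>0$, and $\eta_t(z)\le\delta<1$. Then, the Newton direction $h=-[\nabla^2\phi_t(z)]^{-1}\nabla\phi_t(z)$ exists, the point $z_+=z+h$ lies in $\mathcal Z^0$, and

$$\eta_t(z_+)\le\delta^2/(1-\delta).$$

**Proof.** *Length of the step.* The Jacobian $J$ of $R_t$ at $z$ is $\nabla^2\phi_t(z)$ with its $y$-rows negated. Its off-diagonal blocks cancel in the quadratic form, so $\langle Jh',h'\rangle=\|h'\|_{t,z}^2$ for all $h'$. Thus, $J$ and $\nabla^2\phi_t(z)$ are nonsingular, and the Newton equation reads $Jh=-R_t(z)$. Consequently,

$$\|h\|_{t,z}^2=-\langle R_t(z),h\rangle\le\delta\|h\|_{t,z}.$$

With $D=D_z(h)$, $p=\sqrt t\,\|u\|_Q$, and $q=\|D\|_F$, we obtain

$$p^2+q^2\le\delta^2. \tag{15}$$

In particular, $q<1$. Hence, $I+D\succ0$, and $z_+\in\mathcal Z^0$ by (5).

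*The new residual.* Fix any direction $h'=(u',v',V')$, and put

$$E=(I+D)^{-1/2}D_z(h')(I+D)^{-1/2}.$$

By (5), $B(z_++sh')=B(z_+)-\log\det(I+sE)$ for small $s$. Taking two derivatives at $s=0$ and using (6) at $z_+$, we find

$$\langle\nabla B(z_+),h'\rangle=-\operatorname{tr}E,\qquad \|D_{z_+}(h')\|_F=\|E\|_F.$$

On the other hand, (6) at $z$ and $(I-D)(I+D)=I-D^2$ give

$$\langle\nabla B(z)+\nabla^2B(z)h,\,h'\rangle=-\operatorname{tr}[(I-D)D_z(h')]=-\operatorname{tr}[(I-D^2)E].$$

So the error in linearizing $\nabla B$, paired with $h'$, is $-\operatorname{tr}(D^2E)$. The map $M$ is quadratic, and the error in linearizing it is $(Vu,0,-(1/2)uu^T)$. Since $R_t(z)+Jh=0$, only these errors remain in $R_t(z_+)$:

$$\langle R_t(z_+),h'\rangle=t\,u'^TVu-(t/2)\,u^TV'u-\operatorname{tr}(D^2E). \tag{16}$$

*The estimate.* Put $p'=\sqrt t\,\|u'\|_{Q+V}$ and $q'=\|E\|_F$, so that $\|h'\|_{t,z_+}^2=p'^2+q'^2$. By (7),

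$$(1-q)Q\preceq Q+V\preceq(1+q)Q.$$

We bound the three terms of (16) using, respectively, (7) at $z$, (7) at $z_+$, and the Cauchy–Schwarz inequality:

$$\begin{aligned}
t\,|u'^TVu|&\le tq\,\|u'\|_Q\|u\|_Q\le(1-q)^{-1/2}\,pq\,p',\\
t\,|u^TV'u|&\le tq'\,\|u\|_{Q+V}^2\le(1+q)\,p^2q',\\
|\operatorname{tr}(D^2E)|&\le\|D^2\|_F\|E\|_F\le q^2q'.
\end{aligned}$$

Each of the factors $(1-q)^{-1/2}$, $1+q$, and $1$ is at most $1/(1-q)$. Moreover,

$$(pq)^2+(p^2/2+q^2)^2=(p^2+q^2)^2-3p^4/4.$$

The Cauchy–Schwarz inequality in $\mathbb R^2$ now yields

$$\langle R_t(z_+),h'\rangle\le\frac{pq\,p'+(p^2/2+q^2)\,q'}{1-q}\le\frac{p^2+q^2}{1-q}\,\|h'\|_{t,z_+}.$$

The lemma follows from (10) and (15). $\square$

We can now prove Theorem 3.3 of Ref. 1, with the iteration count made explicit.

**Theorem 3.1.** Let $\mathcal X$ be bounded and $\epsilon>0$. Let $\alpha,\beta>0$ satisfy (13), as they do whenever (14) holds, and let $t_0,z_0$ be as in Step 1. Then, all the iterates are well defined and satisfy

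$$z_k\in\mathcal Z^0,\qquad \eta_{t_k}(z_k)\le\beta. \tag{17}$$

The algorithm returns a feasible point with $\nu\le\epsilon$ after exactly

$$N=\max\{0,\ \lceil\log(T/t_0)/\log(1+\alpha)\rceil\} \tag{18}$$

Newton steps. If $\alpha\ge\kappa/\sqrt r$ with $\kappa>0$, then

$$N\le1+(2/\kappa)\sqrt r\,\max\{0,\ \log(7r/(t_0\epsilon))\}. \tag{19}$$

In particular, for fixed $\kappa$ and $\epsilon\le\min\{1/2,\ t_0/(7r)\}$,

$$N=O\big(\sqrt{n^2+4n+m}\,\log(1/\epsilon)\big),$$

with a constant that depends only on $\kappa$.

**Proof.** Suppose that (17) holds for $z=z_k$ and $t=t_k$, and let $t_+=(1+\alpha)t$. By (8),

$$R_{t_+}(z)=(1+\alpha)R_t(z)-\alpha\nabla B(z).$$

The norm (9) is nondecreasing in $t$, and $|\operatorname{tr}D_z(h)|\le\sqrt r\,\|D_z(h)\|_F$. Hence, for every $h$,

$$\langle R_{t_+}(z),h\rangle\le(1+\alpha)\beta\|h\|_{t,z}+\alpha\sqrt r\,\|D_z(h)\|_F\le\delta\|h\|_{t_+,z}.$$

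Thus, $\eta_{t_+}(z)\le\delta$. Lemma 3.1 and (13) give (17) for $k+1$, which completes the induction.

Since $t_k=(1+\alpha)^kt_0$, the first index with $t_k\ge T$ is (18). As $\beta<\delta<1$, Lemma 2.1 applies and gives

$$\nu(z_N)\le(r+\beta\sqrt r+\beta^2/2)/T\le\epsilon.$$

Finally, $\alpha,\beta<1$ imply $\log(1+\alpha)\ge\alpha/2$ and $T\le7r/\epsilon$, which prove (19). For $\epsilon\le t_0/(7r)$, the logarithm in (19) is at most $2\log(1/\epsilon)$. $\square$

The $O$-notation in Ref. 1 leaves implicit both the term $\log(r/t_0)$ and the choice of $\alpha$ of order $1/\sqrt r$. Because (18) is the exact number of steps, these dependences belong to the algorithm and are not losses in our analysis.

As in the original theorem, the count starts from the point supplied by Step 1. Such a point always exists. Since $\mathcal Z$ is bounded, $B$ has a minimizer $z\in\mathcal Z^0$. There, $R_t(z)=tM(z)$ and $\|h\|_{t,z}\ge\|D_z(h)\|_F$, so $\eta_t(z)\to0$ as $t\to0$.

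## 4. Comments and Conclusions

The proof works because the matrix $Q$ is both the Hessian of the objective in $x$ and a block of the slack matrix $S(z)$. Through (7), the barrier therefore controls the two terms that the cubic coupling contributes to (16).

Avoiding the rescaling of $\phi_t$ also enlarges the range of parameters. For example, $\beta=0.1$ and $\alpha=0.16/\sqrt r$ violate (14). They satisfy (13), because $\delta<0.27$ and $0.27^2/0.73<0.1$.

The interval form of $\mathcal Y$ served only to compute $r$. The same proof applies whenever $\mathcal X$ and $\mathcal Y$ are bounded sets defined by strictly feasible linear matrix inequalities, the one for $\mathcal Y$ having $Q$ as a diagonal block. Then, $r$ is the sum of the orders of the two inequalities. The argument does use the log-determinant form of the barrier. It does not address the extension to arbitrary self-concordant barriers, which is mentioned in the introduction of Ref. 1 but is not part of its theorem.
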